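\documentclass[a4paper]{article}
\usepackage{hyperref,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{Duality of Metric Entropy up to Logarithmic Factors,\\ with an Application to Multi-category Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the $L_\infty$-norm metric entropy of a function class by its dual entropy, the metric entropy of the set of signed measures as seen by the class. The class only has to be uniformly bounded, and the bound involves neither a sample size nor a dimension. If the dual entropy at scale $\epsilon$ is $H$, then the entropy at scale $O(\epsilon\ln H)$ is $O(H\ln H)$. For convex symmetric classes the converse holds as well. Equivalently, the entropy numbers of any operator $u$ between Banach spaces satisfy $e_{O(k\ln k)}(u)\leqslant O(\ln k)\,e_k(u^*)$, and the same is true with $u$ and $u^*$ exchanged. Thus Pietsch's duality conjecture of 1972, recently shown to fail with absolute constants, holds in all Banach spaces up to logarithmic factors. In particular, the entropy numbers of an operator and of its adjoint always have the same polynomial decay exponent. For margin classifiers with $C$ categories, we deduce bounds on the fat-shattering dimension and on the sample complexity which are linear in $C$ and nearly linear in the dual entropy of the component class.
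\end{abstract}

\section{Introduction}

Among the capacity measures of margin multi-category classifiers, the $L_\infty$-norm metric entropy has a special place: it splits over the $C$ component classes with no change of scale \cite{Gue17}. Musayeva \cite{Mus20} uses this property to decompose the fat-shattering dimension and to obtain sample complexity estimates of order $C\ln^2(C)$. The entropy of a component class is usually estimated through its fat-shattering dimension \cite{AloBenCesHau97,RudVer06,Aiy26}. Such estimates contain powers of $\ln n$, where $n$ is the number of points, and these are the origin of the factor $\ln^2(C)$. Some dependency on $n$ is unavoidable, as threshold functions show. One is thus led to ask for a quantity which determines the $L_\infty$-norm metric entropy whatever the size of the domain.

The classical candidate comes from exchanging the roles of the functions and the data. Instead of counting the functions that the data can tell apart, one counts the weighted data sets that the functions can tell apart. The logarithm of this number is the \emph{dual entropy}. In 1972, Pietsch \cite{Pie72} conjectured that the two entropies of a convex symmetric class are equivalent. In terms of entropy numbers, the conjecture asks for absolute constants $a$ and $b$ such that
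\begin{align}
e_{bk}(u)\leqslant a\,e_k(u^*) \label{eq:pietsch}
\end{align}
for all $k$ and all operators $u$ between Banach spaces, and likewise with $u$ and $u^*$ exchanged.

The main positive results either restrict the geometry of the spaces or depend on the dimension. The equality of polynomial rates of decay was proved in \cite{Tom87} when one of the spaces is a Hilbert space, and in \cite{BouPajSzaTom89} when one of them is uniformly convex. Inequality~\eqref{eq:pietsch} was obtained by Artstein, Milman and Szarek \cite{ArtMilSza04} when one of the spaces is a Hilbert space. It was extended in \cite{ArtMilSzaTom04} to the case where one of them is $K$-convex, with constants depending on that space. This leaves out, for instance, operators among $L_1$, $L_\infty$ and the space of functions of bounded variation. For arbitrary spaces of dimension $n$, K\"onig and Milman \cite{KonMil87} treated the range $k\geqslant n$, and E.~Milman \cite{Mil07} proved \eqref{eq:pietsch} with $a=O(\ln n)$ and $b=O(\ln n\ln\ln n)$. In 2026 the conjecture was disproved \cite{Ope26}: no pair of absolute constants works. This leaves the question of how badly duality can fail. To the best of our knowledge, it was not known whether $e_k(u)$ and $e_k(u^*)$ can decay with different polynomial exponents.

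We show that the failure is at most logarithmic. For every operator between Banach spaces and all positive integers $a,b,k$,
\begin{align}
\binom{a+b}{a}\geqslant k \quad\Longrightarrow\quad e_{80bk}(u)\leqslant 5120\,a\,e_k(u^*), \label{eq:intro}
\end{align}
and the same holds with $u$ and $u^*$ exchanged. One may take both $a$ and $b$ of order $\ln k$. One may also keep either of them fixed, and the other then grows as a small power of $k$. Compared with \cite{ArtMilSza04,ArtMilSzaTom04}, no assumption is made on the spaces. Compared with \cite{Mil07}, the logarithm of the dimension is replaced by that of the entropy itself, so that the result applies in infinite dimension. By \cite{Ope26} some unbounded loss is necessary. We do not determine its exact order.

The proof rests on a sequential prediction game. We show that, on a separated class which is much larger than its dual covering number, an adversary can force large regret for a very long time. This contradicts the standard guarantee for exponential weights \cite{CesLug06}. The strategy of the adversary is the new ingredient. Its schedule follows Pascal's rule, and resembles the merging schedules used for dynamic data structures and quantile summaries \cite{BenSax80,ManRajLin98}. The resulting bound depends on the diameter of the class, and we remove this dependency with the iteration over scales of \cite{ArtMilSza04,ArtMilSzaTom04}, which we prove in the form that we need.

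Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:game} studies the game and derives a bound on packing numbers from it. Section~\ref{sec:duality} contains the duality theorem and its consequences for operators. In Section~\ref{sec:multi} we return to multi-category classifiers, and Section~\ref{sec:conclusions} concludes. The Appendix adapts the argument to convexified packing.

\section{Preliminaries}\label{sec:prelim}

Let $(E,\rho)$ be a nonempty pseudo-metric space. A subset of $E$ is an \emph{$\epsilon$-net} if every point of $E$ is at distance at most $\epsilon$ from one of its elements. It is \emph{$\epsilon$-separated} if its distinct elements are at distance greater than $\epsilon$ from each other. The covering number $\N(\epsilon,E,\rho)$ is the least cardinality of an $\epsilon$-net, and the packing number $\M(\epsilon,E,\rho)$ is the supremum of the cardinalities of finite $\epsilon$-separated sets. These numbers satisfy
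\begin{align}
\M(2\epsilon,E,\rho)\leqslant\N(\epsilon,E,\rho)\leqslant\M(\epsilon,E,\rho). \label{eq:pack-cover}
\end{align}

Throughout, $\F$ is a nonempty uniformly bounded class of real-valued functions on an arbitrary set $\T$. It carries the metric $d_\infty(f,f')=\|f-f'\|_\infty=\sup_{t\in\T}|f(t)-f'(t)|$. Empirical covering numbers correspond to a finite $\T$. The class is called symmetric if $\F=-\F$.

We denote by $\Sm$ the set of finitely supported signed measures on $\T$ of total variation at most $1$. Its elements act on functions by
$$
\mu(f)=\sum_i\lambda_if(t_i),\qquad\text{where } t_i\in\T \text{ and } \sum_i|\lambda_i|\leqslant1.
$$
The set $\Sm$ is convex and symmetric, and $\|f\|_\infty=\sup_{\mu\in\Sm}\mu(f)$. The class $\F$ induces on $\Sm$ the pseudo-metric
$$
d_\F(\mu,\nu)=\sup_{f\in\F}|\mu(f)-\nu(f)|.
$$
The \emph{dual covering number} of $\F$ is
$$
\N^*(\epsilon,\F)=\N(\epsilon,\Sm,d_\F),
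$$
and its logarithm is the \emph{dual entropy}. It measures the length of a summary of a weighted data set from which the average of every $f\in\F$ can be read to within $\epsilon$. It is unchanged when $\F$ is replaced by its symmetric convex hull.

Let $u:X\to Z$ be a bounded linear operator between real Banach spaces with unit balls $B_X$ and $B_Z$, and let $u^*:Z^*\to X^*$ be its adjoint. The entropy number $e_k(u)$ is the infimum of the $\epsilon>0$ for which $u(B_X)$ can be covered by $2^{k-1}$ translates of $\epsilon B_Z$.

\section{Bound on Packing Numbers via a Prediction Game}\label{sec:game}

The game opposes a predictor and an adversary. In round $s$, the predictor announces a bounded function $h_s$ on $\T$. Having seen it, the adversary chooses $\mu_s\in\Sm$. We say that a finite set $G\subseteq\F$ \emph{forces regret $v$ in $m$ rounds} if the adversary has a strategy which guarantees, whatever the predictor does, that
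$$
\max_{f\in G}\ \sum_{s=1}^m\mu_s(f-h_s)\geqslant vm.
$$

Two distant functions force regret for one round. To play for longer we would like to chain several games, but a game may end with only one function of large regret, and the next game then cannot start. The dual net solves this problem. The regret of $f$ depends on $f$ only through the average of the measures played, and this average is close to one of a few fixed measures. The adversary therefore sets aside, before the game, the functions on which each of these measures is largest. At the end of the game, one of the groups set aside does almost as well as the winner.

\begin{lemma}\label{lem:adversary}
Let $r,\eta>0$ and assume that $N=\N^*(\eta,\F)$ is finite. For integers $a,b\ge0$, put
$$
m(a,b)=\binom{a+b}{a},\qquad q(a,b)=2\binom{a+b}{a}N^b.
$$
Every finite $2r$-separated set $G\subseteq\F$ with $|G|\geqslant q(a,b)$ forces regret $r-2a\eta$ in $m(a,b)$ rounds.
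\end{lemma}

\begin{proof}
We use induction on $a+b$. If $a=0$ or $b=0$, there is a single round and $|G|\geqslant2$. By the triangle inequality, some $f\in G$ satisfies $\|f-h_1\|_\infty>r$. The adversary chooses $\mu_1$ with $\mu_1(f-h_1)\geqslant r$.

Now let $a,b\geqslant1$. Pascal's rule gives
\begin{align}
m(a,b)&=m(a-1,b)+m(a,b-1), \label{eq:pascal-m}\\
q(a,b)&=q(a-1,b)+Nq(a,b-1). \label{eq:pascal-q}
\end{align}
Let $\bar\Sm$ be an $\eta$-net of $(\Sm,d_\F)$ of cardinality $N$. The strategy has three steps.

1) For each $\nu\in\bar\Sm$, let $G_\nu$ consist of the $q(a,b-1)$ elements $g$ of $G$ with the largest values of $\nu(g)$, ties being broken arbitrarily. Put $G'=G\setminus\bigcup_{\nu\in\bar\Sm}G_\nu$. By \eqref{eq:pascal-q}, $|G'|\geqslant q(a-1,b)$. By construction,
\begin{align}
\nu(g)\geqslant\nu(f)\qquad\text{for all }\nu\in\bar\Sm,\ g\in G_\nu,\ f\in G'. \label{eq:top}
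\end{align}

2) During the first $m_1=m(a-1,b)$ rounds, the adversary follows the strategy given by the induction hypothesis for $G'$ and the pair $(a-1,b)$. After these rounds, some $f\in G'$ satisfies
$$
\sum_{s=1}^{m_1}\mu_s(f-h_s)\geqslant\left(r-2(a-1)\eta\right)m_1.
$$
The average $\bar\mu=\frac1{m_1}\sum_{s=1}^{m_1}\mu_s$ belongs to $\Sm$. The adversary picks $\nu\in\bar\Sm$ with $d_\F(\bar\mu,\nu)\leqslant\eta$. For every $g\in G_\nu$, Inequality~\eqref{eq:top} yields
$$
\bar\mu(g)\geqslant\nu(g)-\eta\geqslant\nu(f)-\eta\geqslant\bar\mu(f)-2\eta.
$$
Consequently, for \emph{every} $g\in G_\nu$,
\begin{align}
\sum_{s=1}^{m_1}\mu_s(g-h_s)=\sum_{s=1}^{m_1}\mu_s(f-h_s)+m_1\bar\mu(g-f)\geqslant(r-2a\eta)m_1. \label{eq:phase1}
\end{align}

3) During the next $m_2=m(a,b-1)$ rounds, the adversary follows the strategy given by the induction hypothesis for $G_\nu$ and the pair $(a,b-1)$. After these rounds, some $g\in G_\nu$ satisfies
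$$
\sum_{s=m_1+1}^{m_1+m_2}\mu_s(g-h_s)\geqslant(r-2a\eta)m_2.
$$
We add \eqref{eq:phase1} for this $g$ and conclude by \eqref{eq:pascal-m}.
\end{proof}

For the predictor we use the classical exponentially weighted average; see Chapter~2 of \cite{CesLug06}.

\begin{lemma}\label{lem:predictor}
Suppose that $\|f\|_\infty\leqslant R$ for all $f\in G$, and that $G$ forces regret $v>0$ in $m$ rounds. Then
$$
m\leqslant\frac{2R^2}{v^2}\ln|G|.
$$
\end{lemma}

\begin{proof}
Let $\lambda=v/R^2$. Define $w_s(f)=\exp\left(\lambda\sum_{l<s}\mu_l(f)\right)$ and $W_s=\sum_{f\in G}w_s(f)$, and let the predictor play $h_s=W_s^{-1}\sum_{f\in G}w_s(f)f$. Since $|\mu_s(f)|\leqslant R$, Hoeffding's lemma gives
$$
\ln\frac{W_{s+1}}{W_s}\leqslant\lambda\mu_s(h_s)+\frac{\lambda^2R^2}{2}.
$$
We sum over $s$, and use $W_1=|G|$ and $W_{m+1}\geqslant w_{m+1}(f)$. For every $f\in G$, we get
$$
\lambda\sum_{s=1}^m\mu_s(f-h_s)\leqslant\ln|G|+\frac{m\lambda^2R^2}{2}.
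$$
Against the strategy of the adversary, the left-hand side is at least $\lambda vm$ for some $f$. Hence $mv^2/(2R^2)\leqslant\ln|G|$.
\end{proof}

Together, the two lemmas give a duality bound at scales comparable to the diameter of the class.

\begin{theorem}\label{theo:bounded}
Let $a,b$ be positive integers, $\eta>0$ and $r=4a\eta$. Suppose that $\|f\|_\infty\leqslant R$ for all $f\in\F$ and that $N=\N^*(\eta,\F)$ is finite. If
\begin{align}
\binom{a+b}{a}>16\left(\frac Rr\right)^2b\ln N, \label{eq:cond-bounded}
\end{align}
then $\M(2r,\F,d_\infty)\leqslant N^{2b}$.
\end{theorem}

\begin{proof}
Suppose that $\M(2r,\F,d_\infty)>N^{2b}$. Then $\F$ contains two functions at distance greater than $2r$, and thus a function $f$ with $\|f\|_\infty>4a\eta$. The set $\{\mu(f):\mu\in\Sm\}$ is an interval of length greater than $8a\eta$, and it is covered by $N$ intervals of length $2\eta$. Hence $N>4a$, and
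$$
2\binom{a+b}{a}=2\prod_{i=1}^b\frac{a+i}{i}\leqslant(2a+2)^b\leqslant N^b.
$$
It follows that $q(a,b)\leqslant N^{2b}$, so that $\F$ contains a $2r$-separated set $G$ with exactly $q(a,b)$ elements. By Lemma~\ref{lem:adversary}, $G$ forces regret $r-2a\eta=r/2$ in $\binom{a+b}{a}$ rounds. Lemma~\ref{lem:predictor} then gives
$$
\binom{a+b}{a}\leqslant8\left(\frac Rr\right)^2\ln|G|\leqslant16\left(\frac Rr\right)^2b\ln N,
$$
which contradicts \eqref{eq:cond-bounded}.
\end{proof}

\section{Duality of Metric Entropy}\label{sec:duality}

\subsection{Function Classes}

We now remove the ratio $R/r$ from Theorem~\ref{theo:bounded}. Following the scheme of \cite{ArtMilSza04,ArtMilSzaTom04}, we bound the packing number by a product of local packing numbers at geometrically spaced scales. We then show that the product of the corresponding dual numbers is controlled by a single dual covering number. This gives our main result.

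\begin{theorem}\label{theo:main}
Let $\F$ be uniformly bounded, let $\epsilon>0$, and assume that $H=\ln\N^*(\epsilon,\F)$ is finite. For all positive integers $a,b$ such that $\binom{a+b}{a}\geqslant H$,
$$
\ln\N(2560\,a\epsilon,\F,d_\infty)\leqslant\ln\M(2560\,a\epsilon,\F,d_\infty)\leqslant80\,bH.
$$
\end{theorem}

\begin{proof}
The first inequality is \eqref{eq:pack-cover}. Passing to the symmetric convex hull does not change $H$ and can only increase the packing number, so we assume that $\F$ is convex and symmetric. Put $N=e^H$, $A=20a$, $B=20b$ and $\rho=33A$. For $j\geqslant0$, define
$$
\eta_j=16\epsilon\rho^j,\qquad r_j=4A\eta_j,\qquad
\F_j=\left\{f\in2\F:\|f\|_\infty\leqslant2r_{j+1}\right\},
$$
and let $N_j=\M(\eta_j,\Sm,d_{\F_j})$. Note that $2r_0=2560a\epsilon$. Fix $J\geqslant1$ so large that the diameter of $\F$ is at most $2r_J$. We proceed in three steps.

1) A maximal $2r_{j+1}$-separated subset of $\F$ is a $2r_{j+1}$-net. If $f_0$ is one of its elements and $f\in\F$ is within $2r_{j+1}$ of $f_0$, then $f-f_0\in\F_j$. Therefore
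$$
\M(2r_j,\F,d_\infty)\leqslant\M(2r_{j+1},\F,d_\infty)\,\M(2r_j,\F_j,d_\infty).
$$
Since $\M(2r_J,\F,d_\infty)=1$, iteration gives
\begin{align}
\M(2r_0,\F,d_\infty)\leqslant\prod_{j=0}^{J-1}\M(2r_j,\F_j,d_\infty). \label{eq:primal-product}
\end{align}

2) Let $I$ be either the set of even or the set of odd integers in $\{0,\dots,J-1\}$. We claim that
\begin{align}
\prod_{j\in I}N_j\leqslant N. \label{eq:dual-product}
\end{align}
For each $j\in I$, take a finite nonempty set $P_j\subseteq\Sm$ which is $\eta_j$-separated for $d_{\F_j}$. To a tuple $(\mu_j)_{j\in I}\in\prod_{j\in I}P_j$, associate the measure
$$
\mu=\frac12\sum_{j\in I}\rho^{-j}\mu_j.
$$
It belongs to $\Sm$ because $\rho\geqslant2$. Consider two distinct tuples, with associated measures $\mu$ and $\mu'$, and let $j$ be the least index at which they differ. There is $f\in\F_j$ with $|\mu_j(f)-\mu_j'(f)|>\eta_j$. For every $l\in I$,
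$$
|\mu_l(f)-\mu_l'(f)|\leqslant2\|f\|_\infty\leqslant4r_{j+1}=16A\rho\eta_j.
$$
The indices of $I$ larger than $j$ are among $j+2,j+4,\dots$, and $\rho^2-1\geqslant32A\rho$. Thus
$$
|\mu(f)-\mu'(f)|>\frac12\rho^{-j}\eta_j\left(1-\frac{16A\rho}{\rho^2-1}\right)\geqslant\frac14\rho^{-j}\eta_j=4\epsilon.
$$
As $f/2\in\F$, we have $d_\F(\mu,\mu')>2\epsilon$. By \eqref{eq:pack-cover}, $\prod_{j\in I}|P_j|\leqslant N$. This proves \eqref{eq:dual-product}. In particular, $\N^*(\eta_j,\F_j)\leqslant N_j\leqslant N$ for all $j<J$.

3) We apply Theorem~\ref{theo:bounded} to $\F_j$, with the parameters $A,B,\eta_j$ and $R=2r_{j+1}=66Ar_j$. To verify \eqref{eq:cond-bounded}, it is enough to show that
\begin{align}
\binom{A+B}{A}>16(66A)^2BH=557\,568\,000\,a^2bH. \label{eq:check}
\end{align}
Let $m=\binom{a+b}{a}$. Then $m\geqslant\max\{a,b,H\}$, and so $m^4\geqslant a^2bH$. The left-hand side of \eqref{eq:check} counts the monotone lattice paths from $(0,0)$ to $(20a,20b)$. By concatenating paths we obtain
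$$
\binom{A+B}{A}\geqslant m^4\binom{16a+16b}{16a}\geqslant m^4\binom{32}{16}=601\,080\,390\,m^4,
$$
which proves \eqref{eq:check}. Hence $\M(2r_j,\F_j,d_\infty)\leqslant N_j^{2B}$. We insert this in \eqref{eq:primal-product}, and use \eqref{eq:dual-product} once for each parity:
$$
\M(2r_0,\F,d_\infty)\leqslant\Big(\prod_{j=0}^{J-1}N_j\Big)^{2B}\leqslant N^{4B}=N^{80b}. \qedhere
$$
\end{proof}

The parameters $a$ and $b$ trade a loss in the scale against a loss in the entropy. We record two choices, together with the converse.

\begin{corollary}\label{cor:choices}
Let $H=\ln\N^*(\epsilon,\F)<\infty$ and $L=\lceil\log_2(2+H)\rceil$. Then
\begin{align}
\ln\N(2560\,L\epsilon,\F,d_\infty)\leqslant80\,LH, \label{eq:log}
\end{align}
and for every positive integer $a$,
\begin{align}
\ln\N(2560\,a\epsilon,\F,d_\infty)\leqslant200\,aH^{1+\frac1a}. \label{eq:power}
\end{align}
If $\F$ is convex and symmetric, then the covering bound of Theorem~\ref{theo:main} and Inequalities~\eqref{eq:log} and \eqref{eq:power} also hold with $\N(\cdot,\F,d_\infty)$ and $\N^*(\cdot,\F)$ exchanged.
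\end{corollary}

\begin{proof}
For \eqref{eq:log}, take $a=b=L$ and use $\binom{2L}{L}\geqslant2^L$. For \eqref{eq:power}, the case $H=0$ follows with $b=1$. Otherwise $H\geqslant\ln2$, and we take $b=\lceil aH^{1/a}\rceil$. Then $b\leqslant\frac52aH^{1/a}$ and $\binom{a+b}{a}\geqslant(b/a)^a\geqslant H$.

For the converse, regard $\Sm$ as a class of functions on the set $\F$, the measure $\mu$ being the function $f\mapsto\mu(f)$. This class is uniformly bounded, and its uniform metric is $d_\F$. A finitely supported signed measure on $\F$ of total variation at most $1$ acts on this class as the evaluation at its barycenter. Since $\F$ is convex and symmetric, these barycenters are exactly the elements of $\F$. The induced distance between two of them is $\sup_{\mu\in\Sm}|\mu(f)-\mu(f')|=d_\infty(f,f')$. Thus the dual covering numbers of $\Sm$ are the covering numbers of $\F$, and it remains to apply the above results to $\Sm$.
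\end{proof}

\begin{corollary}\label{cor:polynomial}
Let $K,p>0$, and suppose that $\ln\N^*(\eta,\F)\leqslant K\eta^{-p}$ for all $\eta\in(0,1]$. Then there is a constant $K'$, depending only on $K$ and $p$, such that for all $\epsilon\in(0,1]$,
$$
\ln\N(\epsilon,\F,d_\infty)\leqslant K'\epsilon^{-p}\ln^{p+1}\left(\frac2\epsilon\right).
$$
For convex symmetric $\F$, the same holds with the two covering numbers exchanged.
\end{corollary}

\begin{proof}
Take $a=b=\lceil c\ln(2/\epsilon)\rceil$, where $c=c(K,p)$ is large enough to ensure $2^a\geqslant K(2560a/\epsilon)^p$ for all $\epsilon\in(0,1]$. Then apply Theorem~\ref{theo:main}, or its converse, at the scale $\epsilon/(2560a)$.
\end{proof}

\begin{remark}
Let $\T$ have $n$ points, and suppose that every $\mu\in\Sm$ is within $\epsilon$ of an average of $q$ measures, each of which is zero or a signed Dirac mass. This is a discretization property of the kind provided by uniform laws of large numbers. Then $H\leqslant q\ln(2n+1)$, and \eqref{eq:power} gives an entropy of order $\ln^{1+1/a}(n)$ for fixed $q$. This is the dependency on $n$ obtained by Rudelson and Vershynin \cite{RudVer06} from the fat-shattering dimension. Theorem~\ref{theo:main} shows that $n$ matters only through the dual entropy.
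\end{remark}

\subsection{Operators}

The statement for function classes contains the general case of Pietsch's problem.

\begin{theorem}\label{theo:operators}
Let $u:X\to Z$ be a bounded linear operator between real Banach spaces. For all positive integers $a,b,k$ with $\binom{a+b}{a}\geqslant k$,
$$
e_{80bk}(u)\leqslant5120\,a\,e_k(u^*)\qquad\text{and}\qquad e_{80bk}(u^*)\leqslant5120\,a\,e_k(u).
$$
In particular, one may take $a=b=\lceil\log_2(k+1)\rceil$.
\end{theorem}

\begin{proof}
Let $\T=B_{Z^*}$, and let $\F$ consist of the functions $z^*\mapsto z^*(ux)$ with $x\in B_X$. This class is convex, symmetric and uniformly bounded. By the Hahn--Banach theorem, $(\F,d_\infty)$ is isometric to $u(B_X)$. A measure in $\Sm$ acts on $\F$ through its barycenter, and these barycenters fill $B_{Z^*}$. If $\mu$ and $\nu$ have barycenters $z^*$ and $w^*$, then $d_\F(\mu,\nu)=\|u^*z^*-u^*w^*\|$. Hence $\N^*(\cdot,\F)$ is the covering number of $u^*(B_{Z^*})$.

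Let $\epsilon>e_k(u^*)$. Moving the centers of a cover into the covered set at most doubles the radius, so $\N^*(2\epsilon,\F)\leqslant2^{k-1}$. The dual entropy at scale $2\epsilon$ is thus at most $k$. By Theorem~\ref{theo:main}, $u(B_X)$ has a $5120a\epsilon$-net of cardinality at most $2^{80b(k-1)}\leqslant2^{80bk-1}$. This proves the first inequality. The second follows in the same way from the converse in Corollary~\ref{cor:choices}.
\end{proof}

\begin{corollary}\label{cor:exponents}
For every nonzero bounded operator $u$ between real Banach spaces,
$$
\liminf_{k\to\infty}\frac{\ln(1/e_k(u))}{\ln k}=\liminf_{k\to\infty}\frac{\ln(1/e_k(u^*))}{\ln k},
$$
and the same holds for the upper limits.
\end{corollary}

\begin{proof}
Let $n_k=80k\lceil\log_2(k+1)\rceil$. This sequence is strictly increasing. For $n_k\leqslant n<n_{k+1}$ we have $\ln n=(1+o(1))\ln k$, and Theorem~\ref{theo:operators} gives
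$$
\ln(1/e_n(u))\geqslant\ln(1/e_k(u^*))-O(\ln\ln k).
$$
Dividing by $\ln n$, we see that the lower and upper limits for $u$ are at least those for $u^*$. The reverse inequalities follow from the second bound of Theorem~\ref{theo:operators}.
\end{proof}

\begin{remark}
The condition $\binom{a+b}{a}\geqslant k$ cannot simply be dropped, whatever the numerical constants, since this would give the statement disproved in \cite{Ope26}.
\end{remark}

\section{Capacity and Sample Complexity of Multi-category Classifiers}\label{sec:multi}

We use the framework of \cite{Gue17,Mus20}. Let $\G_0$ be a uniformly bounded class of measurable functions on a description space $\X$. Let $C\geqslant2$ be the number of categories and $\G=\G_0^C$. For $g=(g_k)_{1\leqslant k\leqslant C}\in\G$ and $\gamma\in(0,1]$, the truncated margin function is
$$
f_{g,\gamma}(x,y)=\max\Big(0,\min\Big(\gamma,\tfrac12\big(g_y(x)-\max_{k\neq y}g_k(x)\big)\Big)\Big).
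$$
These functions form the class $\F_{\G,\gamma}$. The truncated hinge loss of $g$ at $(x,y)$ equals $1-f_{g,\gamma}(x,y)/\gamma$. We write $L_\gamma(g)$ for its expectation, and $L_{\gamma,n}(g)$ for its average over $n$ independent and identically distributed observations.

The fat-shattering dimension $\mathrm{fat}_\F(\epsilon)$ is the largest $d$ for which there are points $t_1,\dots,t_d$ and reals $s_1,\dots,s_d$ with the following property: for each $\sigma\in\{-1,1\}^d$, some $f\in\F$ satisfies $\sigma_i(f(t_i)-s_i)\geqslant\epsilon$ for all $i$.

We combine Theorem~\ref{theo:main} with the decomposition of the $L_\infty$-norm entropy \cite{Gue17} and with the argument of Lemma~1 in \cite{Mus20}.

\begin{theorem}\label{theo:multi}
Let $\eta>0$, $H=\ln\N^*(\eta,\G_0)<\infty$ and $L=\lceil\log_2(2+H)\rceil$. Put $\tau=2560L\eta$. Then
\begin{align}
\ln\N(\tau,\F_{\G,\gamma},d_\infty)\leqslant80\,CLH\qquad\text{and}\qquad
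\mathrm{fat}_{\F_{\G,\gamma}}(2\tau)\leqslant116\,CLH. \label{eq:decomposition}
\end{align}
Moreover, let $\epsilon,\delta\in(0,1)$ with $\tau\leqslant\epsilon\gamma/4$. If
$$
n\geqslant\frac{2}{\epsilon^2}\left(80\,CLH+\ln\frac2\delta\right),
$$
then for every distribution, with probability at least $1-\delta$, all $g\in\G$ satisfy $|L_\gamma(g)-L_{\gamma,n}(g)|\leqslant\epsilon$.
\end{theorem}

\begin{proof}
For $g,g'\in\G$ we have $\|f_{g,\gamma}-f_{g',\gamma}\|_\infty\leqslant\max_k\|g_k-g_k'\|_\infty$. The $C$-th power of a $\tau$-net of $\G_0$ therefore gives a $\tau$-net of $\F_{\G,\gamma}$, and \eqref{eq:log} yields the first bound in \eqref{eq:decomposition}.

If $d$ points are shattered at scale $2\tau$, then the class contains $2^d$ functions at mutual distance at least $4\tau$. No two of them are within $\tau$ of the same element of the net. Hence $d\ln2\leqslant80CLH$, which gives the second bound.

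Finally, replacing $f_{g,\gamma}$ by a nearest element of the net changes each of the two risks by at most $\tau/\gamma\leqslant\epsilon/4$. For a fixed element of the net, Hoeffding's inequality bounds the probability of a deviation larger than $\epsilon/2$ by $2\exp(-n\epsilon^2/2)$. The union bound completes the proof.
\end{proof}

\begin{remark}
For linear classifiers, the dual entropy is the entropy of the data. Let $\X$ be a bounded convex symmetric subset of a normed space $E$, and let $\G_0$ be the unit ball of $E^*$, restricted to $\X$. As in the proof of Theorem~\ref{theo:operators}, $\N^*(\eta,\G_0)$ is the covering number of $\X$ in $E$. By Corollary~\ref{cor:choices}, the entropy of the component class and that of the description space determine each other up to logarithmic factors, in every norm. If the entropy of $\X$ is $O(\eta^{-p})$, then Corollary~\ref{cor:polynomial} and the above proof give a sample complexity of order at most
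$$
\frac1{\epsilon^2}\left(\frac{C}{(\epsilon\gamma)^p}\ln^{p+1}\left(\frac{2}{\epsilon\gamma}\right)+\ln\frac2\delta\right).
$$
We do not claim that the dependency of this last estimate on $\epsilon$ is optimal.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We proved that the $L_\infty$-norm metric entropy of every uniformly bounded class is controlled by its dual entropy, with a loss which is logarithmic in that entropy and independent of the domain. For convex symmetric classes the two quantities control each other. Pietsch's conjecture is therefore true in all Banach spaces up to logarithmic factors, and the polynomial decay exponents of entropy numbers are exactly self-dual. For multi-category classifiers whose component class has finite dual entropy, this gives capacity and sample complexity bounds which are linear in the number of categories.

The exact size of the loss remains open. By \cite{Ope26}, the factors $a$ and $b$ in \eqref{eq:pietsch} cannot both be bounded, and Theorem~\ref{theo:operators} shows that both can be $O(\ln k)$. When one of them is held fixed, our method only bounds the other by a small power of $k$. We do not know whether a fixed $b$ is compatible with a polylogarithmic $a$.

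\appendix

\section{Packing and convexified packing}

A sequence $f_1,\dots,f_k$ is \emph{convexly $\eta$-separated} if, for each $l\geqslant2$, the distance from $f_l$ to the convex hull of $f_1,\dots,f_{l-1}$ exceeds $\eta$. In \cite{ArtMilSzaTom04}, duality for $K$-convex spaces is obtained by comparing this notion with ordinary separation. The game of Section~\ref{sec:game} gives such a comparison for arbitrary classes, and hence in every normed space.

\begin{theorem}
Let $\F$ be a finite $2r$-separated class with $\|f\|_\infty\leqslant R$ for all $f\in\F$. Let $a,b$ be positive integers such that $m=\binom{a+b}{a}>8(R/r)^2\ln|\F|$. Then $\F$ contains a convexly $\frac{r}{2a}$-separated sequence of length greater than $\left(|\F|/(2m)\right)^{1/b}$.
\end{theorem}

\begin{proof}
Put $\eta=r/(2a)$, and let $N$ be the largest length of a convexly $\eta$-separated sequence in $\F$. Define $m(i,j)$ and $q(i,j)$ as in Lemma~\ref{lem:adversary}, with this value of $N$. We claim that every $G\subseteq\F$ with $|G|\geqslant q(i,j)$ forces regret $r-i\eta$ in $m(i,j)$ rounds.

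The cases $i=0$ and $j=0$ are as before. For $i,j\geqslant1$, remove from $G$, one after another, $q(i,j-1)$ convexly $\eta$-separated sequences, each of which cannot be extended by any of the remaining elements. Each has at most $N$ terms, so by \eqref{eq:pascal-q} the remainder $G'$ has at least $q(i-1,j)$ elements. Every $f\in G'$ is within $\eta$ of the convex hull of each removed sequence, since otherwise it could be appended to that sequence.

The adversary first plays on $G'$ with the parameters $(i-1,j)$. This produces a function $f\in G'$ of average regret at least $r-(i-1)\eta$, and an average measure $\bar\mu$. Each removed sequence contains a term $g$ with $\bar\mu(g)\geqslant\bar\mu(f)-\eta$. These $q(i,j-1)$ distinct functions all have average regret at least $r-i\eta$ over the rounds played so far. The adversary then plays on them with the parameters $(i,j-1)$, and the claim follows from \eqref{eq:pascal-m}.

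If $|\F|\geqslant2mN^b=q(a,b)$, then $\F$ forces regret $r/2$ in $m$ rounds, which contradicts Lemma~\ref{lem:predictor}. Hence $|\F|<2mN^b$.
\end{proof}

For a fixed ratio $R/r$, one may take $a=b$ of order $\ln\ln|\F|$. Thus, in the unit ball of any normed space, every large set of $n$ points separated by a fixed distance contains $n^{c/\ln\ln n}$ points which are convexly separated at scale $c/\ln\ln n$, where $c>0$ depends only on that distance.

\end{document}
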